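\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\mas}{\mathsf{m}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\price}{\mathsf{Price}}
\newcommand{\greedy}{\mathsf{Greedy}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Acal}{\mathcal{A}}

\begin{document}

\title{Graph feedback on an individual context sequence:\\ records and the price of not knowing the future}
\author{Claude}
\date{Autonomous unpublished manuscript}
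\maketitle

\begin{abstract}
In stochastic contextual bandits with graph feedback and cross-learning, the order of the contexts can move the regret from a rate governed by the independence number $\alpha$ to one governed by the maximum acyclic subgraph (MAS) number. We ask how hard one given context sequence is, and whether it helps to see that sequence in advance. We introduce a quantity $\Gamma$ which counts the records of the sequence under the worst ranking of the contexts, and which depends on the graph only through its MAS number. For every sequence and horizon, the minimax regret is $\Omega(\Gamma)$ even if the sequence is known. A single polynomial-time policy that does not know the sequence achieves $\widetilde O(\Gamma)$ under one-sided feedback, and $\exp(O(\sqrt{\log K\log (2\alpha)}))\cdot\widetilde O(\Gamma)$ on every graph with $K$ actions and all self-loops. This unusual factor is necessary: for bounded $\alpha$, the worst-case price of not knowing the contexts is $\exp(\Theta(\sqrt{\log K}))$. In particular, there are tournaments on which foreknowledge lowers the regret from $T^{2/3}$ to $T^{4/7}$, up to logarithmic factors. For transitively closed graphs the worst-case price is $\widetilde\Theta(\sqrt\alpha)$.
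\end{abstract}

\section{Introduction}

A bidder who learns the outcome of one bid often learns the outcomes of all higher bids, and can evaluate them under every private value. Contextual bandits with graph feedback and complete cross-learning model this situation \cite{BGM19,HZW20}. A directed graph $G$ specifies which actions reveal which, and a revealed action is revealed under all contexts.

In this model the arrival order of the contexts matters a great deal. At long horizons $T$, the optimal regret is $\widetilde\Theta(\sqrt{\alpha(G)T})$ for a single context \cite{ACDK15} and for i.i.d.\ contexts \cite{HH25}, where $\alpha(G)$ is the independence number. Wen, Han and Zhou \cite{WHZ24} showed that sufficiently many \emph{self-avoiding} contexts, which arrive in blocks and never return, raise it to $\widetilde\Theta(\sqrt{\mas(G)T})$, where $\mas(G)$ is the MAS number. The contrast is sharpest on dense graphs: one-sided feedback on $K$ actions has $\alpha(G)=1$ and $\mas(G)=K$.

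Most context sequences are neither i.i.d.\ nor self-avoiding. Seasons come back every year, and a long campaign may follow a short pilot. The known bounds do not say how hard such sequences are. They also leave open whether a learner who is handed the schedule can exploit it. One might expect not, since the algorithm of \cite{WHZ24} matches a lower bound for a publicly known sequence without knowing that sequence. This leads to two questions. \emph{What is the minimax regret of an individual context sequence? Can one policy attain it on all sequences at once?}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $w(A)=\sum_{a\in A}w(a)$. The point mass at $a$ is $\delta_a$, and $\mathsf{TV}$ is the total variation distance. The symbols $O,\Omega,\Theta$ hide absolute constants. A tilde also hides powers of $\log(KT)$, but never any dependence on the number of contexts.

Every graph $G=(V,E)$ is directed, has $V=[K]$ with $K\ge2$, and contains all self-loops. We write $u\to v$ for an edge, $\Nout(u)$ and $\Nin(u)$ for the out- and in-neighborhoods (both contain $u$), and $\Nout(A)=\bigcup_{u\in A}\Nout(u)$. Ignoring self-loops, $\alpha=\alpha(G)$ is the largest size of a set that spans no edge, and $\mas=\mas(G)$ is the largest size of a set that spans no directed cycle. A \emph{tournament} has exactly one edge between any two distinct vertices, so $\alpha=1$. A graph is \emph{transitively closed} if $\to$ is a transitive relation. \emph{One-sided feedback} is the transitively closed tournament.

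\subsection{Our results}

We use the protocol of \cite{HZW20,WHZ24}. A sequence $c^T\in[M]^T$ with $T\ge2$ is fixed. In round $t$ the learner sees $c_t$, plays $a_t\in[K]$, and observes $r_{t,c,a}$ for all $c\in[M]$ and $a\in\Nout(a_t)$. The tables $r_t\in[0,1]^{M\times K}$ are i.i.d.\ with unknown mean $\mu$. For a policy $\pi$ let
\[
\reg(\pi;G,c^T)=\sup\,\bE\Big[\sum_{t=1}^T\big(\max_{a}\mu_{c_t,a}-\mu_{c_t,a_t}\big)\Big],\qquad
\reg^\star(G,c^T)=\inf_\pi\reg(\pi;G,c^T),
\]
where the supremum is over reward distributions. The policy in $\reg^\star(G,c^T)$ may depend on $c^T$, so this is the minimax regret of a learner who knows all contexts in advance. The \emph{price of not knowing the contexts} is
\[
\price_T(G,M)=\inf_\pi\max_{c^T\in[M]^T}\frac{\reg(\pi;G,c^T)}{\reg^\star(G,c^T)}.
\]

\begin{definition}[Records]
Given a total order $\preceq$ on $[M]$, round $t$ is an \emph{$n$-record} if $|\{s\le t:c_s\succeq c_t\}|\le n$. Let $\rec_n(c^T)$ be the largest number of $n$-records over all total orders, and let
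\[
\Gamma_m(c^T)=\max_{n\in\{1,2,\dots\}}\ \min\Big\{n,\ m\sqrt n,\ \frac{\rec_n(c^T)}{\sqrt n}\Big\}.
\]
\end{definition}

The $1$-records are the usual left-to-right maxima. From $\rec_T=T$ and $\rec_n\le\min\{Mn,T\}$ we get
\begin{equation}\label{eq:range}
\sqrt T\le\Gamma_m(c^T)\le\min\{\sqrt{mT},\sqrt{MT},T^{2/3}\}.
\end{equation}
Our first result is that records are costly on every graph.

\begin{theorem}[Lower bound for each sequence]\label{thm:LB}
For all $G$ and $c^T$, $\reg^\star(G,c^T)=\Omega(\Gamma_{\mas}(c^T))$.
\end{theorem}

When $\alpha$ is small, records account for nearly all of the difficulty, even for a learner who does not know the sequence.

\begin{theorem}[Upper bound for general graphs]\label{thm:UB}
For every $G$ there is a polynomial-time policy $\pi$ such that, simultaneously for all $c^T$,
\[
\reg(\pi;G,c^T)\le\exp\Big(O\big(\sqrt{\log K\,\log(2\alpha)}\big)\Big)\cdot\log^2(KT)\cdot\Gamma_{\mas}(c^T).
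\]
\end{theorem}

If $K=T^{O(1)}$ and $\alpha=T^{o(1)}$, the two bounds agree up to $T^{o(1)}$. They then determine the regret exponent of every context sequence, and show that it depends on the graph only through the MAS number. The same policy does better on the graphs that arise in auctions and inventory control.

\begin{theorem}[Upper bound for transitively closed graphs]\label{thm:TC}
If $G$ is transitively closed, the policy of Theorem~\ref{thm:UB} satisfies, for all $c^T$,
\[
\reg(\pi;G,c^T)=O\big(\log^{3/2}(KT)\big)\cdot\min\big\{\alpha\,\Gamma_{\mas}(c^T),\ \sqrt\alpha\,\reg^\star(G,c^T)\big\}.
\]
\end{theorem}

\begin{corollary}[One-sided feedback]\label{cor:onesided}
Under one-sided feedback, $\reg^\star(G,c^T)=\widetilde\Theta(\Gamma_K(c^T))$ for every sequence and horizon, and $\price_T(G,M)=\widetilde O(1)$.
\end{corollary}

So foreknowledge is nearly worthless under one-sided feedback. The next result shows that this fails as soon as the tournament may contain cycles, and also for disjoint copies of one-sided feedback sharing a common sink.

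\begin{theorem}[Lower bounds on the price]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] For every large $K$ there are a tournament on $K$ actions, a horizon $T=\exp(\Theta(\sqrt{\log K}))$, and a family of sequences over $M\le K$ contexts with the following property. Every sequence in the family has $\reg^\star(G,c^T)=O(T^{4/7}\log T)$, but every policy has $\reg(\pi;G,c^T)=\Omega(T^{2/3}/\log^3T)$ on one of them.
\item[(b)] For every $\alpha\in\{4,4^2,\dots\}$ there is a transitively closed graph with independence number $\alpha$ such that $\price_T(G,M)=\Omega(\sqrt\alpha/\log^4\alpha)$, where $K,T\le\alpha^{O(1)}$ and $M\le2^{O(\alpha)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Tightness]\label{cor:price}
The largest value of $\price_T(G,M)$ over graphs with $K$ actions and $\alpha=O(1)$, all $M$, and all $T\le K^{O(1)}$, is $\exp(\Theta(\sqrt{\log K}))$. Over transitively closed graphs, the worst-case price is $\widetilde\Theta(\sqrt\alpha)$.
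\end{corollary}

\subsection{Related work}

Feedback graphs were introduced in \cite{MS11}. Without contexts, the minimax regret is known at long horizons \cite{ACDK15} and at all horizons \cite{KC23}. Cross-learning is due to \cite{BGM19}, and the upper bound $\widetilde O(\sqrt{\mas T})$ to \cite{DMM20}. The bound of \cite{HH25} for i.i.d.\ contexts even allows adversarial rewards, provided they are fixed before the contexts are drawn.

The closest works are \cite{HZW20,WHZ24}. The first obtains the rate $\widetilde\Theta(\min\{\sqrt{MT},\sqrt{KT},T^{2/3}\})$ for $\alpha=1$, in the worst case over graphs and sequences. This is the upper end of \eqref{eq:range}. The second proves a long-horizon lower bound for each graph, in terms of a parameter $\beta_M(G)$ between $\alpha$ and $\mas$. It matches this bound for self-avoiding contexts, and in the worst case over contexts for undirected and transitively closed graphs. Our lower bounds reuse the ordered hard instances of these papers, and the split of \cite{WHZ24} according to the amount of pure exploration. We also follow \cite{WHZ24} in reducing learning to a game on the graph, although our game is different.

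Learning with instances known in advance is called transductive online learning \cite{BKM97,SKS16,HMS23,RXZ25}. There, foreknowledge is typically used to reduce the effective size of a hypothesis class. Here the class is tabular, and foreknowledge tells the learner which of several near-optimal actions will be informative later. Minimax regret for an individual covariate sequence was studied for full-information linear regression in \cite{BKM15}. We know of no earlier sequence-by-sequence characterization under graph feedback.

\section{Hard instances and the regret lower bounds}\label{sec:LB}

This section describes the instances behind Theorems~\ref{thm:LB} and \ref{thm:price}. The full proofs are in Appendix~\ref{app:LB}.

\subsection{A known sequence}

Each context $c$ receives a set $D_c$ of \emph{cheap} actions with means near $1/2$, and all other actions have mean $0$. One \emph{risky} action $u_c\in D_c$ is slightly better or slightly worse than the rest of $D_c$. A round is costly if cheap plays could not have observed its risky action often.

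\begin{lemma}\label{lem:exposure}
Let $D_c\subseteq[K]$ be nonempty for each $c\in[M]$. Let $C\subseteq[M]$, and for $c\in C$ assume $|D_c|\ge2$ and fix $u_c\in D_c$. Let $n\ge1$ be an integer, and let $S$ be a set of rounds such that every $t\in S$ has $c_t\in C$ and
$|\{s<t:u_{c_t}\in\Nout(D_{c_s})\}|\le n$.
Then $\reg^\star(G,c^T)=\Omega(\min\{n,|S|/\sqrt n\})$.
\end{lemma}

For Theorem~\ref{thm:LB} we place the contexts along an acyclic subgraph in the order $\preceq$, so that lower contexts reveal nothing about higher ones. The three terms in $\Gamma_\mas$ reflect the cost of buying $n$ observations, the room available in the acyclic subgraph, and the regret accumulated on records.

\subsection{An unknown sequence}\label{sec:instances}

Both parts of Theorem~\ref{thm:price} use one template. Let $\sigma\ge2$ be a power of two, and put
\[
T_0=\sigma^{12},\qquad T_1=\sigma^{18},\qquad T_2=\sigma^{21},\qquad T=T_0+T_1+T_2 .
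\]
Let $J,Q$ be integers with $JQ=\sigma^7$, and let $X$ be a finite set. The actions are the triples $(j,q,x)\in[J]\times[Q]\times X$ and a \emph{safe} action $o$. Every action points to $o$, and $o$ points only to itself. We call $j$ the \emph{segment}.

Each segment has a random set $Y_j\subseteq X$ and a random secret $x^j\in Y_j$. The contexts are a dummy context and all triples $(j,q,Y)$ with $Y$ a possible value of $Y_j$. The cheap actions of $(j,q,Y)$ are $o$ and $\{(j,q,x):x\in Y\}$. The risky action of $(j,q,Y_j)$ is $u_{j,q}=(j,q,x^j)$. The context sequence has three phases.
\begin{enumerate}
\item \emph{Warm-up:} the dummy context appears $T_0$ times.
\item \emph{Preview:} for $j=1,\dots,J$ and, within each $j$, for $q=1,\dots,Q$, the context $(j,q,Y_j)$ appears $T_1/(JQ)$ times.
\item \emph{Main phase:} for $j=J,\dots,1$ and, within each $j$, for $q=1,\dots,Q$, the context $(j,q,Y_j)$ appears $T_2/(JQ)$ times.
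\end{enumerate}

\paragraph{The tournament.} Let $d=4\log_2\sigma$, $J=2^d=\sigma^4$, $Q=\sigma^3$, $k=dJ$ and $X=[k]^d$. Identify segments with binary strings of length $d$ in lexicographic order. Within a segment, $(j,q,x)\to(j,q',y)$ iff $(q,x)\ge(q',y)$ lexicographically. If $j<j'$ first differ at position $i$, the edge between $(j,q,x)$ and $(j',q',y)$ points to the latter when $x_i=y_i$, and to the former otherwise. Attach an independent uniform label $\omega_z\in[k]$ to every binary string $z$ of length less than $d$, and set
\[
x^j_i=\omega_{j_1\cdots j_{i-1}},\qquad Y_j=\{y\in X:\ y_i=x^j_i\text{ whenever }j_i=1\}.
\]
Thus a label is disclosed only when the preview has left the left subtree of its node. Until then, the learner must guess that label to observe the risky actions of the right subtree.

\paragraph{The disjoint chains.} Let $k=\sigma^2$, $J=k/2$, $Q=2\sigma^5$ and $X=[k]$. Put $(j,q,x)\to(j',q',y)$ iff $x=y$ and $(j,q)\ge(j',q')$ lexicographically. This graph is transitively closed and has $\alpha=k$. Draw $x^1,\dots,x^J$ uniformly without replacement, and let $Y_j=X\setminus\{x^1,\dots,x^{j-1}\}$.

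\medskip
A learner who knows all the $Y_j$ can coordinate the plays of the preview, and obtains regret $\widetilde O(\sqrt\alpha\,\sigma^{12})$ for all rewards. A learner who does not know them observes a typical risky action only $O(\sigma^{14})$ times, and suffers regret $\widetilde\Omega(\sigma^{14})$. One difficulty is that many contexts share each secret, so their pooled rewards could disclose it. We prevent this by drawing the means of risky and non-risky actions from priors with matching moments, a device from functional estimation \cite{LNS99,CL11}.

\section{An algorithm achieving the regret upper bounds}\label{sec:UB}

We first solve a combinatorial game, and then use its solution inside layered arm elimination.

\subsection{A sequential game on graphs}

The games of \cite{WHZ24} count the total number of plays needed to observe all active sets. On an individual sequence, a context may leave after one round and return much later. We therefore control a different quantity: the number of past rounds whose active sets are still poorly observed.

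\begin{definition}[Backlog game]
Fix $G$ and an integer threshold $n\ge1$. In round $t=1,2,\dots$:
\begin{enumerate}
\item the adversary presents a set $A_t\subseteq V$;
\item the learner answers with a list of vertices of $A_t$, with repetitions allowed.
\end{enumerate}
A vertex is \emph{covered} once at least $n$ of the entries listed so far point to it. A past round $s$ is \emph{open} while $A_s$ contains an uncovered vertex. The learner wants short lists and few open rounds.
\end{definition}

\begin{lemma}[Strategy for the backlog game]\label{lem:game}
There is an integer $\theta\ge\alpha$, independent of $n$, with $\theta=\exp(O(\sqrt{\log K\log(2\alpha)}))$, and a deterministic polynomial-time strategy with the following guarantees. Each list has at most $\theta$ entries and is nonempty if $A_t$ is nonempty. After every round, at most $\theta n$ rounds are open.
\end{lemma}

When $n\gg\theta$, no round can close itself, so rounds must close one another. The strategy is recursive, and each level shrinks the uncovered part of almost every $A_s$ by a further factor $\Lambda$. At a given level, the vertices of a new set fall into three types:
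\begin{itemize}
\item those that point to much of the backlog, which a greedy choice exploits;
\item those to which much of the backlog points, which lie in a small set known in advance and are handled recursively;
\item those nearly non-adjacent to the backlog, which cannot accumulate without producing a large independent set.
\end{itemize}
A level costs a factor $O(\alpha)$, and $\log K/\log\Lambda$ levels suffice. Optimizing $\Lambda$ gives the lemma, whose proof is in Appendix~\ref{app:game}.

\subsection{Learning under general graphs}

Algorithm~\ref{alg} uses arm elimination \cite{EMM06} with the layers of \cite{LTW20,DMM20,WHZ24}. Let
\[
\iota=\log(3KT^3),\qquad L=\lceil\log_2T\rceil+1,\qquad P_t(a)=\sum_{s<t}p_s(\Nin(a)),
\]
where $p_s$ is the conditional distribution of $a_s$ given the past. Let $\bar r_t(c,a)$ be the average of the rewards of $(c,a)$ observed before round $t$, or $0$ if there are none. For nonempty $A$, let $\nu_A$ be a distribution on $A$ that observes each action of $A$ with probability at least $1/(2\alpha)$; see Lemma~\ref{lem:frac}.

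\begin{algorithm}[ht]
\caption{Arm elimination with backlog control}\label{alg}
\textbf{Initialize:} $A_{c,0}\gets[K]$ and $\ell(c)\gets0$ for all $c$. For $\ell=0,\dots,L-1$, start copy $\ell$ of the strategy in Lemma~\ref{lem:game}, with threshold $4\theta L2^\ell$\;
\For{$t=1$ \KwTo $T$}{
receive $c=c_t$ and set $\ell\gets\ell(c)$\;
\While{$P_t(a)\ge2^\ell$ for all $a\in A_{c,\ell}$}{
$A_{c,\ell+1}\gets\{a\in A_{c,\ell}:\bar r_t(c,a)\ge\max_{b\in A_{c,\ell}}\bar r_t(c,b)-4\sqrt{\iota/2^\ell}\}$ and $\ell\gets\ell+1$\;
}
set $\ell(c)\gets\ell$, $\ell_t\gets\ell$, $A_t\gets A_{c,\ell}$, $\eta_t\gets2^{-\ell/2}$, and pick $v_t\in A_t$ with $P_t(v_t)<2^\ell$\;
present $A_t$ to all $L$ copies, and let $\lambda_t$ be the law of a uniform entry of the list of a uniform copy\;
play $a_t\sim p_t=\frac14\big(\lambda_t+\nu_{A_t}+\eta_t\nu_{[K]}+(2-\eta_t)\delta_{v_t}\big)$\;
}
\end{algorithm}

Since $P_t(a)<T$, the layer never exceeds $L-1$. Let $S_\ell=\{t:\ell_t=\ell\}$. The next lemma reduces the analysis to finding an order under which all rounds of $S_\ell$ are records.

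\begin{lemma}\label{lem:layers}
The expected regret of Algorithm~\ref{alg} is at most $1+13\sqrt\iota\,\bE\sum_{\ell<L}|S_\ell|2^{-\ell/2}$. Moreover, on every run, if $F\ge\alpha$ is an integer with $|S_\ell|\le\rec_{F2^\ell}(c^T)$, then $|S_\ell|2^{-\ell/2}\le9\sqrt F\,\Gamma_\mas(c^T)$.
\end{lemma}

We order the contexts by their last round on layer $\ell$. At a time $t\in S_\ell$, every earlier round with context $\succeq c_t$ is then still open in the backlog game. Lemma~\ref{lem:game} therefore gives $F=O(\theta^2L)$, and Theorem~\ref{thm:UB} follows. The details are in Appendix~\ref{app:UB}.

\subsection{Learning under transitively closed graphs}

For these graphs the component $\nu_{A_t}$ replaces the game. By transitivity, an action that points to a poorly observed action is itself poorly observed, and a context cannot leave a layer while it holds such an action. This lets us turn any run of the algorithm into an instance of Lemma~\ref{lem:exposure} on the same sequence, with a sample size larger by a factor $O(\alpha)$. That factor accounts for the $\sqrt\alpha$ in Theorem~\ref{thm:TC}, which is proved in Appendix~\ref{app:TC}.

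\section{Discussions}

\subsection{Contexts that return}

A \emph{sweep} of length $N$ presents the contexts $1,\dots,M$ in turn, each $N/M$ times. A single sweep is self-avoiding and has $\rec_n=\min\{Mn,T\}$, so it attains the upper end of \eqref{eq:range} up to a constant. Several sweeps behave quite differently.

\begin{example}\label{ex:sweeps}
Let $m,M\ge T^{1/3}$.
\begin{enumerate}
\item[(a)] For $p$ sweeps of equal length, $\Gamma_m=\widetilde\Theta(\sqrt T+(T/p)^{2/3})$.
\item[(b)] For a sweep of length $N\le T/2$ followed by one of length $T-N$,
\[
\Gamma_m=\Theta\big(N^{2/3}+\min\{T^{2/3},T/\sqrt N\}\big).
\]
\end{enumerate}
\end{example}

These are verified in Appendix~\ref{app:ex}. By Corollary~\ref{cor:onesided}, they give the minimax regret under one-sided feedback up to logarithmic factors. In (a), only the first sweep costs more than $\widetilde O(\sqrt T)$. In (b), a pilot of length $T^{6/7}$, a vanishing fraction of the horizon, lowers the regret from $T^{2/3}$ to $T^{4/7}$. Theorem~\ref{thm:price}(a) says that on some tournaments, only a learner who knows the contexts in advance can profit from such a pilot.

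\subsection{Gap between upper and lower bounds}

The quantity $\Gamma_\mas$ does not characterize the regret when $\alpha$ is large. A constant sequence has $\Gamma_\mas=\sqrt T$, while its regret at long horizons is $\widetilde\Theta(\sqrt{\alpha T})$. Theorem~\ref{thm:price} shows that the exponent $\sqrt{\log K\log(2\alpha)}$ in the price has the right order for $\alpha=O(1)$ and for $\alpha=K^{\Omega(1)}$. We do not know its order in between.

\subsection{Other open problems}

\paragraph{Few contexts.} Our upper bounds do not depend on $M$, and the instance in Theorem~\ref{thm:price}(b) uses exponentially many contexts. Can the price be polynomial in $K$ when $M$ is also polynomial in $K$?

\paragraph{Long horizons.} The horizon in Theorem~\ref{thm:price}(a) is shorter than $K$. We do not know whether the price on tournaments can stay superpolylogarithmic in $K$ as $T\to\infty$.

\appendix

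\section{Auxiliary Lemmas}

The action $a_t$ is chosen before $r_t$ is drawn, so the successive observations of a pair $(c,a)$ can be read from an i.i.d.\ sequence. We call this sequence the \emph{stream} of the pair.

\begin{lemma}[{\cite[Theorem 1.1]{HLNT17}}]\label{lem:frac}
For every nonempty $A\subseteq V$ there is a distribution $\nu_A$ on $A$ with $\nu_A(\Nin(a))\ge1/(2\alpha)$ for all $a\in A$.
\end{lemma}

The cited theorem bounds the fractional domination number by $2\alpha$. We apply it to the subgraph induced by $A$, after deleting one edge from each $2$-cycle. A linear program finds $\nu_A$.

\begin{lemma}\label{lem:conc}
For any policy, with probability at least $1-1/T$, we have $|\bar r_t(c,a)-\mu_{c,a}|\le2\sqrt{\iota/P_t(a)}$ for all $t\le T$, all $a$, and all $c$ that occur in $c^T$.
\end{lemma}

\begin{proof}
Let $N_t(a)$ be the number of observations of $a$ before round $t$. Since $1-p+p/e\le e^{-p/2}$, the process $\exp(P_t(a)/2-N_t(a))$ is a supermartingale. By Ville's inequality, $N_t(a)\ge P_t(a)/2-\iota$ for all $t$, except with probability $e^{-\iota}$. By Hoeffding's inequality, the average of the first $N$ entries of a stream is within $\sqrt{\iota/(2N)}$ of its mean, except with probability $2e^{-\iota}$. The total failure probability is at most $(K+2KT^2)e^{-\iota}\le1/T$. If $P_t(a)\ge4\iota$, then $N_t(a)\ge P_t(a)/4$ and the claim follows. Otherwise the claimed bound exceeds $1$.
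\end{proof}

\begin{lemma}\label{lem:balance}
For nonempty $A_1,\dots,A_N\subseteq V$ there are distributions $f_i$ on $A_i$ such that the numbers $y_i=\min_{a\in A_i}\sum_{i'=1}^Nf_{i'}(\Nin(a))$ satisfy $\sum_iy_i^{-1/2}\le2\sqrt{2\alpha N}$.
\end{lemma}

\begin{proof}
Map a tuple $(f_i)$ to the set of tuples whose $i$th member is supported on the minimizers in the definition of $y_i$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At the fixed point, take $I\subseteq[N]$ and $f=\sum_{i\in I}f_i$. Then
\[
\sum_{i\in I}y_i=\sum_af(a)\sum_{i'=1}^Nf_{i'}(\Nin(a))\ge\sum_{b\to a}f(a)f(b)\ge\frac12\sum_{(a,b):\,a\to b\text{ or }b\to a}f(a)f(b)\ge\frac{|I|^2}{2\alpha}.
\]
The last step is the Motzkin--Straus theorem \cite{MS65}: for $f\ge0$, the sum of $f(a)f(b)$ over ordered pairs that are equal or adjacent is at least $f(V)^2/\alpha$. Hence the $i$th smallest of $y_1,\dots,y_N$ is at least $i/(2\alpha)$. Summing $\sqrt{2\alpha/i}$ over $i$ finishes the proof.
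\end{proof}

\begin{lemma}\label{lem:tv}
Let $\Delta=1/(32\sqrt n)$. Draw $\xi\in[-1,1]$ from a prior, and then a stream of i.i.d.\ $\mathsf{Bern}(1/2+\Delta\xi)$ entries.
\begin{enumerate}
\item[(i)] If two priors have the same moments of all orders less than $H$, the resulting laws of the first $n$ entries are within total variation distance $2\cdot16^{-H}$.
\item[(ii)] Suppose $\bP(\xi=1)\ge p$ and $\bP(\xi=-1)\ge p$. Let $W$ be independent of $\xi$ and the stream. If $E_+,E_-$ are events determined by $W$ and the first $n$ entries, and $\bP(E_+\cup E_-)\ge1/2$, then $\bP(E_+,\xi=1)+\bP(E_-,\xi=-1)\ge p/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode the entries as $z\in\{\pm1\}^n$. Their density with respect to the uniform law is
\[
\bE\prod_{i=1}^n(1+2\Delta\xi z_i)=\sum_{I\subseteq[n]}(2\Delta)^{|I|}\,\bE[\xi^{|I|}]\prod_{i\in I}z_i.
\]
Corresponding moments of the two priors differ by at most $2$. The Cauchy--Schwarz inequality and Parseval's identity give $\mathsf{TV}^2\le\sum_{i\ge H}\binom ni(2\Delta)^{2i}\le\sum_{i\ge H}256^{-i}$, which proves (i). Applying (i) with $H=1$ to the prior and a point mass gives $\bP(E_\pm\mid\xi=\pm1)\ge\bP(E_\pm)-1/8$. These two conditional probabilities sum to at least $1/4$, which proves (ii).
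\end{proof}

\section{Deferred Proofs for the Lower Bounds}\label{app:LB}

In the hard instances, the entries of each reward table are independent Bernoulli variables given $\mu$. A run is then a function of the contexts, the internal randomness of the policy, and independent streams.

\subsection{Proof of Lemma~\ref{lem:exposure}}

Let $\Delta=1/(32\sqrt{2n})$, and let $(\xi_c)_{c\in C}$ be independent uniform signs. Set $\mu_{c,u_c}=1/2+\Delta\xi_c$ for $c\in C$. Give all other actions of $D_c$ mean $1/2$, and all actions outside $D_c$ mean $0$.

Fix a policy, and suppose that its Bayes regret is at most $n/4$. Each play outside $D_{c_t}$ costs at least $1/2$. By Markov's inequality, with probability at least $1/2$ there are at most $n$ such plays. For $t\in S$, the event that $u_{c_t}$ is observed at most $2n$ times before round $t$ therefore has probability at least $1/2$.

Split this event into $E_+$, where $a_t\ne u_{c_t}$, and $E_-$, where $a_t=u_{c_t}$. Both are determined by the first $2n$ entries of the stream of $(c_t,u_{c_t})$, the other streams, and the internal randomness. Round $t$ costs at least $\Delta$ on $E_+\cap\{\xi_{c_t}=1\}$ and on $E_-\cap\{\xi_{c_t}=-1\}$. By Lemma~\ref{lem:tv}(ii), its expected cost is at least $\Delta/8$. Hence every policy has Bayes regret at least $\min\{n/4,|S|\Delta/8\}$.

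\subsection{Proof of Theorem~\ref{thm:LB}}

Fix $n$, and relabel the contexts so that the natural order attains $\rec_n$. Let $\tau_i(c)$ be the time of the $i$th round whose context is at least $c$, or $\infty$ if there is no such round. It is nondecreasing in both $i$ and $c$.

We split $[M]$ into consecutive groups. Put $b_1=1$. Given $b_g$, let $b_{g+1}$ be the least $c$ with $\tau_n(c)>\tau_{2n}(b_g)$, so that $b_{g+1}>b_g$. Group $g$ is $[b_g,b_{g+1})$. If no such $c$ exists, group $g$ is $[b_g,M]$ and is the last. Let $R_g$ be the set of rounds $t\le\tau_{2n}(b_g)$ whose context lies in group $g$. These sets have two properties.
\begin{itemize}
\item Every $n$-record belongs to some $R_g$. Indeed, if $t$ is an $n$-record with $c_t$ in group $g$, then $t\le\tau_n(c_t)\le\tau_{2n}(b_g)$.
\item If $g$ is not the last group, then $|R_g|>n$. Indeed, up to the finite time $\tau_{2n}(b_g)$ there are $2n$ rounds with context at least $b_g$, and fewer than $n$ with context at least $b_{g+1}$.
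\end{itemize}
Let $m'=\max\{1,\lfloor\mas/2\rfloor\}\ge\mas/3$ and $S=\bigcup_{g\le m'}R_g$. The two properties give $|S|\ge\min\{\rec_n,m'n\}$.

A reverse topological order of a maximum acyclic subgraph gives disjoint pairs of actions $V_1,\dots,V_{m'}$ with no edge from $V_g$ to $V_{g'}$ for $g<g'$. (If $m'=1$, take any pair.) For $c$ in group $g$, let $D_c=V_{\min\{g,m'\}}$ and pick any $u_c\in D_c$. If $t\in R_g$ with $g\le m'$, then $u_{c_t}\in\Nout(D_{c_s})$ forces $c_s\ge b_g$, and there are at most $2n$ such rounds $s<t$. Lemma~\ref{lem:exposure} yields
\[
\reg^\star(G,c^T)=\Omega\big(\min\{n,\ \mas\sqrt n,\ \rec_n/\sqrt n\}\big).
\]
Maximizing over $n$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:price}}

We treat the two instances of Section~\ref{sec:instances} together.

\paragraph{Step 1: a learner who knows the sequence.} This step holds for every graph and all rewards. Work on the event of Lemma~\ref{lem:conc}, whose complement adds at most $1$ to the expected regret.

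In the warm-up, play from $\nu_{[K]}$. Afterwards all means of the contexts in the sequence are known to within $\varepsilon=2\sqrt{2\alpha\iota/T_0}$. For the $i$th of the $N=JQ$ contexts still to come, let $A_i$ consist of the actions whose estimate is within $2\varepsilon$ of the largest one. This set contains an optimal action, and all its members have gap at most $4\varepsilon$.

In the preview, play from the distributions $f_i$ of Lemma~\ref{lem:balance}. At its end, every $a\in A_i$ has $P_t(a)\ge y_iT_1/N$. In the main phase, play the action of $A_i$ with the best estimate at the end of the preview. The regret is at most
\[
T_0+4\varepsilon T_1+\frac{T_2}N\sum_{i=1}^N4\sqrt{\frac{\iota N}{y_iT_1}}
=O\Big(T_0+\sqrt{\alpha\iota}\Big(\frac{T_1}{\sqrt{T_0}}+\frac{T_2}{\sqrt{T_1}}\Big)\Big).
\]
So every sequence in the family satisfies
\begin{equation}\label{eq:offline}
\reg^\star(G,c^T)=O(\sqrt{\alpha\iota}\,\sigma^{12}).
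\end{equation}

\paragraph{Step 2: the prior on rewards.} Let $n=128\sigma^{14}$, $\Delta=1/(32\sqrt n)$ and $H=2\log_2\sigma+2$. For $I$ uniform on $\{0,\dots,H-1\}$, let $\rho_1$ be the law of $\cos(2I\pi/H)$ and $\rho_0$ the law of $\cos((2I+1)\pi/H)$. The average of a trigonometric polynomial of degree less than $H$ over $H$ equally spaced angles does not depend on their offset. Hence $\rho_0$ and $\rho_1$ share all moments of order less than $H$. Since $H$ is even, $\rho_1$ has mass $1/H$ at each of $\pm1$. The support of $\rho_0$ lies at or below $\cos(\pi/H)\le1-2/H^2$.

Under each non-dummy context, $o$ has mean $1/2$, and every other cheap action has mean $1/2+\Delta\xi$ with its own independent $\xi\sim\rho_0$. All remaining means are $0$. In addition, for each $(j,q)$ draw an independent $\xi_{j,q}\sim\rho_1$ and a stream with mean $1/2+\Delta\xi_{j,q}$. This stream \emph{replaces} that of the pair $((j,q,Y_j),u_{j,q})$. All these draws are independent of the secrets.

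After the warm-up, call a play cheap if it is a cheap action of the current context, and \emph{expensive} otherwise. An expensive play costs at least $1/2$. Both instances have the following property:
\begin{quote}
$(\ast)$\quad No cheap action of $(j',q',Y_{j'})$ points to $u_{j,q}$ if $j'>j$, or if $j'=j$ and $q'<q$.
\end{quote}
The case $j'=j$ is immediate. For the chains, $x^j\notin Y_{j'}$ when $j'>j$. For the tournament, let $j<j'$ first differ at position $i$. Then $j'_i=1$, so every $y\in Y_{j'}$ has $y_i=x^{j'}_i=x^j_i$, and the edge points away from $u_{j,q}$.

\paragraph{Step 3: the preview rarely observes a risky action often.} Fix a policy and a segment $j$. Put $j_0=1$ for the tournament and $j_0=j$ for the chains. Let $\mathcal E$ be the event that, in some round no later than the end of segment $j$ of the preview, both of the following hold:
\begin{itemize}
\item at most $n/4$ expensive plays have been made;
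\item some $u_{j',q}$ with $j'\ge j_0$ has been observed by more than $n/4$ cheap plays.
\end{itemize}
To decide whether $\mathcal E$ occurs, run the policy until it makes a play that triggers $\mathcal E$, or it makes more than $n/4$ expensive plays, or segment $j$ ends. Before that play, each $u_{j',q}$ with $j'\ge j_0$ is observed at most $T_0+n/2\le n$ times. So $\mathcal E$ depends on the streams of these actions only through their first $n$ entries.

Let $\bP_0$ denote the experiment in which the replacement of streams is omitted in all segments $j'\ge j_0$. Conditioning on the secrets and applying Lemma~\ref{lem:tv}(i) to each omitted replacement, we obtain
\[
\bP(\mathcal E)\le\bP_0(\mathcal E)+2JQ\cdot16^{-H}\le\bP_0(\mathcal E)+1/128 .
\]
We now show that $\bP_0(\mathcal E)\le1/8$.

\emph{Tournament.} Under $\bP_0$ all streams are independent of $\omega$. Call a cheap play $(j',q,x)$ in the preview a \emph{hit} if $x_i=x^{j'}_i$ for some $i$ with $j'_i=0$. For such $i$, the label $x^{j'}_i$ does not enter $Y_1,\dots,Y_{j'}$, so it is independent of the play. Each play is thus a hit with probability at most $d/k=1/J$, and the expected number of hits is at most $T_1/J=\sigma^{14}$. By $(\ast)$ and the edge rule, a cheap preview play that observes a risky action is either a hit or one of the $\sigma^{14}$ plays in that action's own segment. As $n/4=32\sigma^{14}$, the event $\mathcal E$ requires more than $31\sigma^{14}$ hits. Markov's inequality gives $\bP_0(\mathcal E)\le1/31$.

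\emph{Chains.} Up to the end of segment $j$, a cheap play observes a risky action of a segment $j'\ge j$ only if it is made in segment $j$ on the chain $x^j$. Under $\bP_0$, the run up to that time depends on the secrets only through $x^1,\dots,x^{j-1}$. Given these, $x^j$ is uniform on more than $k/2$ values. The expected number of such plays is therefore at most $(T_1/J)(2/k)=4\sigma^{14}$, and $\bP_0(\mathcal E)\le1/8$.

\paragraph{Step 4: regret in the main phase.} Suppose that the Bayes regret is at most $n/32$. Then the probability of more than $n/4$ expensive plays is at most $1/4$. Fix $(j,q)$. By Step 3, with probability at least $1/2$ there are at most $n/4$ expensive plays in total and $\mathcal E$ fails. In that case $u_{j,q}$ is observed at most $n$ times up to the end of the main-phase block of $(j,q,Y_j)$. Indeed, by $(\ast)$ the only sources of observations are the warm-up, expensive plays, cheap plays up to segment $j$ of the preview, and the block itself, and each contributes at most $n/4$.

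Fix a round $t$ of this block. Split the event that $u_{j,q}$ is observed at most $n$ times before round $t$ into $E_+$, where $a_t\ne u_{j,q}$, and $E_-$, where $a_t=u_{j,q}$. On $E_+\cap\{\xi_{j,q}=1\}$ the round costs at least $2\Delta/H^2$, by the bound on the support of $\rho_0$. On $E_-\cap\{\xi_{j,q}=-1\}$ it costs at least $\Delta$, by comparison with $o$. Apply Lemma~\ref{lem:tv}(ii) with $p=1/H$, where $W$ consists of the secrets, the other streams and the internal randomness. The expected cost of the round is at least $\Delta/(2H^3)$. Therefore every policy has Bayes regret at least
\begin{equation}\label{eq:online}
\min\Big\{\frac n{32},\ \frac{T_2\Delta}{2H^3}\Big\}=\Omega\Big(\frac{\sigma^{14}}{\log^3\sigma}\Big),
\end{equation}
and suffers this much on some sequence of the family, for some reward distribution.

\paragraph{Step 5: parameters.} The tournament has $\sigma^7k^d+1=\exp(\Theta(\log^2\sigma))$ actions and at most that many contexts. Given a large $K$, take the largest $\sigma$ for which this number is at most $K$, and extend the graph arbitrarily to a tournament on $K$ actions. The extra actions are never cheap, so Steps 1--4 are unaffected. Now $T=\Theta(\sigma^{21})=\exp(\Theta(\sqrt{\log K}))$, $\alpha=1$ and $\iota=O(\log^2T)$. Part (a) follows from \eqref{eq:offline} and \eqref{eq:online}.

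The chains have $\alpha=\sigma^2$, $K=\sigma^9+1$, $M\le\sigma^72^\alpha+1$ and $\iota=O(\log\sigma)$. The ratio of \eqref{eq:online} to \eqref{eq:offline} is $\Omega(\sigma/\log^4\sigma)$, which is part (b).

\section{Deferred Proofs for the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

Let $U$ denote the current set of uncovered vertices, which only shrinks. A strategy may run other strategies and concatenate their lists. Each of them computes its uncovered set from its own lists. That set contains the uncovered set of the caller, so any upper bound on its intersections also holds for the caller.

\paragraph{The greedy routine.} Let $w:V\to[0,\infty)$ and $\varepsilon>0$. In each round with $A_t\ne\varnothing$, the routine $\greedy(w,\varepsilon)$ lists one $v\in A_t$ that maximizes $w(\Nout(v)\cap U)$. Here $U$ is the uncovered set of the calling strategy at the start of the round. The round is \emph{exceptional} if this maximum exceeds $\varepsilon w(V)$.

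An exceptional round increases $\sum_aw(a)\min\{n,\text{number of entries pointing to }a\}$ by more than $\varepsilon w(V)$. This sum never exceeds $nw(V)$, so there are at most $n/\varepsilon$ exceptional rounds. If round $s$ is not exceptional, then $w(\Nout(v)\cap U)\le\varepsilon w(V)$ for all $v\in A_s$ from then on.

\paragraph{The inductive claim.} Fix an integer $\Lambda\ge2$. Let $\theta_0=B_0=0$ and
\[
\theta_{h+1}=(2\alpha+3)(\theta_h+1),\qquad B_{h+1}=12\alpha\,(2B_h+120\alpha^2\Lambda^2n).
\]
\emph{For every $h\ge0$ and $Z\subseteq V$ there is a strategy $\Acal_h(Z)$, for presented sets contained in $Z$, whose lists have at most $\theta_h$ entries, and such that after every round at most $B_h$ rounds $s$ satisfy $|A_s\cap U|>|Z|/\Lambda^h$.}

If $h=0$ or $Z=\varnothing$, empty lists suffice. Assume the claim for $h$, let $Z\ne\varnothing$, and put
\[
\kappa=\frac{|Z|}{\Lambda^h},\qquad\gamma=\frac1{48\alpha^2\Lambda},\qquad\gamma_0=\frac\gamma{2\Lambda},\qquad b=2B_h+120\alpha^2\Lambda^2n\ \ge\ 2B_h+\frac n\gamma+\frac n{\gamma_0}.
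\]
Call a round $s$ \emph{pending} while $|A_s\cap U|>\kappa/\Lambda$. We must keep the number of pending rounds at most $12\alpha b$.

\paragraph{The strategy $\Acal_{h+1}(Z)$.} In all rounds, run $\Acal_h(Z)$ and $\greedy(\mathbf 1_Z,\gamma_0)$ on the sets $A_t$. In addition, maintain a partition of the rounds into intervals called \emph{epochs}. Each round begins a new epoch $e$. Let $U_e$ be the value of $U$ at the start of that round. Let $I_e$ be the set of earlier rounds $s$ that are pending at that moment, satisfy $|A_s\cap U_e|\le\kappa$, and are not exceptional for $\greedy(\mathbf 1_Z,\gamma_0)$. Define
\[
w_e=\sum_{s\in I_e}\mathbf 1_{A_s\cap U_e},\qquad Z_e=\{a\in Z\cap U_e:\ w_e(\Nin(a))>\gamma\,w_e(V)\}.
\]
In this round and in all later rounds, until $e$ is discarded, run $\greedy(w_e,\gamma)$ on the sets $A_t$ and $\Acal_h(Z_e)$ on the sets $A_t\cap Z_e$.

After each round, as long as two adjacent epochs together contain at most $4b$ pending rounds, let the earlier one absorb the rounds of the later one. The earlier epoch keeps its data and routines, and the later epoch is discarded. (Merging adjacent buckets in this way is a standard device in streaming algorithms \cite{GK01,BO07}.) No epoch ever contains more than $4b$ pending rounds.

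\paragraph{The sets $Z_e$ are small.} Every $v$ in the support of $w_e$ satisfies $|\Nout(v)\cap Z\cap U_e|\le\gamma_0|Z|$. Hence
\[
\sum_{a\in Z\cap U_e}w_e(\Nin(a))=\sum_vw_e(v)\,|\Nout(v)\cap Z\cap U_e|\le\gamma_0|Z|\,w_e(V).
\]
It follows that $|Z_e|\le\gamma_0|Z|/\gamma=|Z|/(2\Lambda)$; if $w_e=0$, then $Z_e$ is empty. By the claim for $\Acal_h(Z_e)$, at any time at most $B_h$ rounds $s$ of $e$ have $|A_s\cap Z_e\cap U|>\kappa/(2\Lambda)$.

\paragraph{There are few epochs.} We show by induction on time that at most $2\alpha+1$ epochs remain after merging. Assume this for all earlier rounds. Then every current epoch has $|I_e|\le4b(2\alpha+1)\le12\alpha b$, and so
\begin{equation}\label{eq:mass}
w_e(V)\le12\alpha b\kappa .
\end{equation}
Suppose that $2\alpha+2$ epochs remain. Any two adjacent ones contain more than $4b$ pending rounds. So there are $\alpha+1$ epochs with more than $2b$ pending rounds each, which we call \emph{heavy}. A pending round $s$ of a heavy epoch $e$ is \emph{good} if
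\begin{enumerate}
\item it is exceptional for neither $\greedy(\mathbf 1_Z,\gamma_0)$ nor $\greedy(w_e,\gamma)$;
\item $|A_s\cap U|\le\kappa$ held right after the last round of $e$;
\item $|A_s\cap Z_e\cap U|\le\kappa/(2\Lambda)$ holds now.
\end{enumerate}
The first condition excludes at most $n/\gamma_0+n/\gamma$ rounds. The second excludes at most $B_h$, by the claim for $\Acal_h(Z)$. The third excludes at most $B_h$, as shown above. So $e$ has more than $b$ good rounds. With the current $U$, define
\[
f_e=\sum_{s\text{ good in }e}\mathbf 1_{(A_s\cap U)\setminus Z_e},\qquad\text{so that}\qquad f_e(V)>\frac{b\kappa}{2\Lambda}.
\]

Let $e$ and $e'$ be heavy, with $e$ earlier. A good round of $e$ is pending now, so it was pending when $e'$ began. By conditions 1 and 2, it belongs to $I_{e'}$. Thus $f_e\le w_{e'}$ pointwise, and $f_e$ is supported in $U$.

Take $a$ in the support of $f_{e'}$. Condition 1 gives $w_{e'}(\Nout(a)\cap U)\le\gamma w_{e'}(V)$. Since $a\in(Z\cap U_{e'})\setminus Z_{e'}$, we also have $w_{e'}(\Nin(a))\le\gamma w_{e'}(V)$. By \eqref{eq:mass},
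\[
f_e\big(\Nout(a)\cup\Nin(a)\big)\le24\alpha\gamma b\kappa=\frac{b\kappa}{2\alpha\Lambda}<\frac{f_e(V)}\alpha .
\]
Now go through the heavy epochs from the last to the first. At epoch $e$, at most $\alpha$ vertices have been chosen so far, one from the support of each later $f_{e'}$. By the last display, the support of $f_e$ contains a vertex that is neither equal nor adjacent to any of them, and we choose it. This produces an independent set of size $\alpha+1$, a contradiction.

Therefore at most $4b(2\alpha+1)\le B_{h+1}$ rounds are pending after each round. During a round there are at most $2\alpha+2$ epochs, so the list has at most $(2\alpha+3)(\theta_h+1)$ entries. This proves the claim.

\paragraph{Parameters.} The recursions give $\theta_h+1\le(6\alpha)^h$ and $B_h\le(24\alpha)^{h+2}\Lambda^2n$. Run $\Acal_h(V)$ with
\[
h=\Big\lceil\sqrt{\log K/\log(2\alpha)}\Big\rceil,\qquad\Lambda=\lfloor K^{1/h}\rfloor+1,\qquad\theta=(24\alpha)^{h+2}\Lambda^2 .
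\]
Since $K/\Lambda^h<1$, the rounds counted by the claim are exactly the open rounds. Since $\log(2\alpha)\le2\log K$, we have $\log\theta=O(\sqrt{\log K\log(2\alpha)})$. The top-level greedy routine makes the list nonempty whenever $A_t$ is. At any time $O((6\alpha)^h)=K^{O(1)}$ routines are running, so each round takes polynomial time.

\subsection{Proof of Lemma~\ref{lem:layers}}

Work on the event of Lemma~\ref{lem:conc}. When $A_{c,\ell+1}$ is formed, all estimates in $A_{c,\ell}$ are within $2\sqrt{\iota/2^\ell}$ of their means. So optimal actions are never eliminated, and every survivor has gap at most $8\sqrt{\iota/2^\ell}$. Hence every action of $A_t$ has gap at most $12\sqrt\iota\,2^{-\ell_t/2}$, which also holds trivially when $\ell_t=0$. The mass of $p_t$ outside $A_t$ is at most $2^{-\ell_t/2}$, and the failure event contributes at most $1$. This proves the regret bound.

Now fix a run and a layer $\ell$, and let $n=2^\ell$. We bound $|S_\ell|$ in two ways.

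First, each round of $S_\ell$ adds at least $1/(8\alpha\sqrt n)$ to every $P_t(a)$, through the component $\nu_{[K]}$. The last round $t$ of $S_\ell$ has $P_t(v_t)<n$. So $|S_\ell|\le8\alpha n^{3/2}+1\le9\alpha n^{3/2}$.

Second, $p_s(v_s)\ge1/4$ for all $s$. For $t\in S_\ell$, fewer than $4n$ rounds $s<t$ therefore have $v_s\to v_t$. Color $S_\ell$ greedily in time order with $4n$ colors, giving $t$ a color not used by any such $s$. Within a color class the vertices $v_t$ are distinct, because of the self-loops, and no edge goes forward in time. Each class thus spans an acyclic subgraph, and $|S_\ell|\le4n\mas$.

If also $|S_\ell|\le\rec_{Fn}$ with $F\ge\alpha$, then
\[
\frac{|S_\ell|}{\sqrt n}\le\min\Big\{9\alpha n,\ 4\mas\sqrt n,\ \frac{\rec_{Fn}}{\sqrt n}\Big\}\le9\sqrt F\min\Big\{Fn,\ \mas\sqrt{Fn},\ \frac{\rec_{Fn}}{\sqrt{Fn}}\Big\}\le9\sqrt F\,\Gamma_\mas(c^T).
\]

\subsection{Proof of Theorem~\ref{thm:UB}}\label{app:UB}

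Fix a run and a layer $\ell$, and let $n=2^\ell$. Each entry listed by copy $\ell$ in round $s$ contributes at least $1/(4\theta L)$ to $p_s$. So a vertex $a$ that is covered in this copy after round $t-1$ has $P_t(a)\ge n$.

Order the contexts by their last round in $S_\ell$, placing those with no such round at the bottom. Let $t\in S_\ell$ and $s<t$ with $c_s\succeq c_t$. Then some $t'\in S_\ell$ with $t'\ge t$ has $c_{t'}=c_s$. We have
\[
v_{t'}\in A_{t'}\subseteq A_s\qquad\text{and}\qquad P_t(v_{t'})\le P_{t'}(v_{t'})<n .
\]
Hence $s$ is open in copy $\ell$ after round $t-1$. By Lemma~\ref{lem:game}, there are at most $4\theta^2Ln$ such rounds $s$. So every round of $S_\ell$ is an $Fn$-record with $F=5\theta^2L$. Lemma~\ref{lem:layers} now bounds the regret by $O(\theta L^{3/2}\sqrt\iota\,\Gamma_\mas(c^T))$, as claimed.

\subsection{Proof of Theorem~\ref{thm:TC}}\label{app:TC}

Fix a run and a layer $\ell$, and let $n=2^\ell$ and $C=\{c_t:t\in S_\ell\}$. For $c\in C$, let $\tau(c)$ be the last round $t\le T$ with $\min_{a\in A_{c,\ell}}P_t(a)<n$, and let $u_c$ attain the minimum in that round. Every $t\in S_\ell$ has $t\le\tau(c_t)$, and hence $P_t(u_{c_t})<n$. We claim that for all $t$ and $a$,
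\begin{equation}\label{eq:key}
P_t(a)<n\quad\Longrightarrow\quad|\{s<t:\ c_s\in C,\ u_{c_s}\to a\}|<8\alpha n .
\end{equation}
For such $s$, transitivity gives $\Nin(u_{c_s})\subseteq\Nin(a)$, so $P_s(u_{c_s})\le P_t(a)<n$. The context $c_s$ has therefore not passed layer $\ell$ in round $s$, and $u_{c_s}\in A_s$. It follows that $p_s(\Nin(a))\ge\nu_{A_s}(\Nin(u_{c_s}))/4\ge1/(8\alpha)$. Summing over $s$ proves \eqref{eq:key}.

\paragraph{Comparison with $\Gamma_\mas$.} Order $C$ by $\tau$, breaking ties arbitrarily, and place the other contexts at the bottom. Fix $t\in S_\ell$ and let $W=\{u_c:c\succeq c_t\}$. Every $a\in W$ has $P_t(a)<n$. Take a minimal $W'\subseteq W$ such that each vertex of $W$ points to a vertex of $W'$. By transitivity and minimality, $W'$ is independent. Applying \eqref{eq:key} to its at most $\alpha$ vertices shows that $t$ is an $8\alpha^2n$-record. Lemma~\ref{lem:layers} with $F=8\alpha^2$ bounds the regret by $O(\alpha L\sqrt\iota\,\Gamma_\mas(c^T))$.

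\paragraph{Comparison with $\reg^\star$.} Let $o$ be a vertex of smallest out-degree. By transitivity, every $a\in\Nout(o)$ has $\Nout(a)=\Nout(o)$. Split $S_\ell$ into
\[
S'=\{t\in S_\ell:u_{c_t}\in\Nout(o)\}\qquad\text{and}\qquad S''=S_\ell\setminus S' .
\]
The vertices $u_{c_t}$ with $t\in S'$ all point to each other. Applying \eqref{eq:key} at the last round of $S'$ gives $|S'|\le8\alpha n$. By Theorem~\ref{thm:LB} and \eqref{eq:range},
\[
|S'|/\sqrt n\le\sqrt{8\alpha|S'|}\le\sqrt{8\alpha T}=O(\sqrt\alpha\,\reg^\star(G,c^T)).
\]

For $S''$, let $C''=\{c\in C:u_c\notin\Nout(o)\}$. Put $D_c=\{o,u_c\}$ for $c\in C''$, and $D_c=\{o\}$ otherwise. For $t\in S''$, the relation $u_{c_t}\in\Nout(D_{c_s})$ forces $c_s\in C$ and $u_{c_s}\to u_{c_t}$. By \eqref{eq:key} and Lemma~\ref{lem:exposure},
\[
\reg^\star(G,c^T)=\Omega\big(\min\{\alpha n,\ |S''|/\sqrt{\alpha n}\}\big).
\]
That lemma holds for every choice of the sets $D_c$, so it does not matter that ours depend on the run. The proof of Lemma~\ref{lem:layers} also gives $|S''|/\sqrt n\le9\alpha n$. Whichever term attains the minimum, we get $|S''|/\sqrt n=O(\sqrt\alpha\,\reg^\star(G,c^T))$. Summing over layers in Lemma~\ref{lem:layers} bounds the regret by $O(\sqrt\alpha\,L\sqrt\iota\,\reg^\star(G,c^T))$.

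\subsection{Proof of the statements in Example~\ref{ex:sweeps}}\label{app:ex}

Consider a sweep of length $N_2$ that is preceded by sweeps of total length $N_1>0$. Under any order, a round of this sweep with the $i$th largest context is preceded by at least $iN_1/M$ rounds with contexts at least as large. So at most $nM/N_1$ contexts have $n$-records in this sweep, and it contains at most $nN_2/N_1$ of them. This gives
\[
\text{(a)}\ \ \rec_n\le T/p+n(1+\log p),\qquad\qquad\text{(b)}\ \ \rec_n\le N+\min\{T,nT/N\}.
\]
Values $n>T$ contribute at most $\sqrt T$ to $\Gamma_m$. The upper bounds now follow from \eqref{eq:range} and the inequality $\min\{n,x/\sqrt n\}\le x^{2/3}$.

For the lower bounds, use the natural order. If the first sweep has length $N$, all its rounds are $n$-records for $n=\lceil N^{2/3}\rceil$, so $\Gamma_m=\Omega(N^{2/3})$. Together with \eqref{eq:range}, this proves (a). In (b), all $T$ rounds are $n$-records for $n=N+\lceil T^{2/3}\rceil$, which gives $\Gamma_m\ge T/\sqrt n=\Omega(\min\{T^{2/3},T/\sqrt N\})$.

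\end{document}
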